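# A Short Proof of the Convergence Rate of Set Membership Estimation for Linear Systems with Disturbances in a General Convex Set

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper gives a short, self-contained proof of the theorem of Xu and Li on the diameter of the set membership estimate of a linear system with disturbances in a convex set. The existing proof cuts the trajectory into blocks, imports a persistent excitation lemma for the blocks, and analyzes a stopping time in each of them. We use none of these devices. We count the times at which a parameter error is excited, and one product of mean at most one bounds the probability that the error survives all of these times. The resulting estimate has no block length in it. It implies the theorem of Xu and Li with the same constants and without the polynomial prefactors.**

## I. Introduction

Robust adaptive control of a linear system

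$$x_{t+1}=A^*x_t+B^*u_t+w_t \tag{1}$$

requires a small set that is known to contain $(A^*,B^*)$. When the disturbances lie in a known set $\mathbb W$, set membership estimation (SME) supplies one by keeping every parameter that is consistent with the data.

Probabilistic analysis of SME began with linear regression [4], [5], and convergence for dynamical systems was shown in [6]. Li, Yu, Conger, Kargin and Wierman [3] obtained a finite-sample rate for (1) when $\mathbb W$ is an $\ell_\infty$ ball. Xu and Li [1] extended it to every compact convex $\mathbb W$ with nonempty interior, and later revised their paper as [2]. Subsequent work gives a lower bound of order $1/T$ [7] and treats analytic nonlinear systems [8] and bilinear systems [9].

To our knowledge, the simplest available proof for general $\mathbb W$ is that of [1], [2], which follows [3]. It divides time into blocks of length $m$ and quotes from [3] that, with high probability, the Gram matrix of every block is bounded below. For each point of a net of parameter errors, it then builds a stopping time in every block and an adapted sequence of normal vectors. Finally, it estimates a chain of conditional probabilities at those stopping times. The block construction is still used in [9].

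**Our contributions.** We prove the main theorem of [1] without blocks, Gram matrices or stopping times. The proof rests on two observations.

1) With high probability, every error matrix is excited during a fixed fraction of the whole trajectory. This follows from the same statement for vectors by averaging over rows.

2) The exciting times need not be located. Weighting the survival indicator once for each of them gives a product of mean at most one, however these times depend on the noise.

The only tools are Markov's inequality and the volume bound for nets, which is proved in the Appendix. No lemma of [1]–[3] is used.

Several ingredients come from earlier work. From [1], [3] we keep the net of error matrices and the division of the failure probability into two terms. Counting large projections uniformly over directions is the idea of the small-ball method of Koltchinskii and Mendelson [10]. A Chernoff bound for such counts along an adapted sequence appears in [11]. Compensated products are a classical martingale device; see, for example, [12].

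**Notations.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, $\operatorname{dist}$ for Euclidean distance, and $\mathbf 1\{\cdot\}$ for an indicator. The set of $n_x\times n_z$ matrices of Frobenius norm one is $\mathbb S^F$. An $r$-net of a set is a subset that comes within distance $r$ of each of its points.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

In (1), let $x_t,w_t\in\mathbb R^{n_x}$ and $u_t\in\mathbb R^{n_u}$. Put $n_z=n_x+n_u$, $\theta^*=(A^*\ \ B^*)$ and $z_t=(x_t^\top\ u_t^\top)^\top$, so that $x_{t+1}=\theta^*z_t+w_t$. After $T$ steps, SME returns

$$\Theta_T=\{\theta\in\mathbb R^{n_x\times n_z}:\ x_{t+1}-\theta z_t\in\mathbb W\ \text{ for } 0\le t\le T-1\}. \tag{2}$$

The quantity to be bounded is $\operatorname{diam}(\Theta_T)=\sup_{\theta,\theta'\in\Theta_T}\|\theta-\theta'\|_F$.

### B. Assumptions and the Geometry of $\mathbb W$

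Let $\mathcal F_t=\sigma\{w_0,\dots,w_{t-1},z_0,\dots,z_t\}$.

**Assumption 1** (i.i.d. noise). *The $w_t$ are i.i.d. with values in a compact convex set $\mathbb W$, and $w_t$ is independent of $\mathcal F_t$.*

The last clause is the usual convention that the input does not anticipate the noise. It is used in [1, Appendix E] and spelled out in [3, Section 4].

**Assumption 2** (boundedness and small-ball condition). *There are $b_z,\sigma_z>0$ and $p_z\in(0,1]$ such that, for every $t\ge0$ and every unit vector $\lambda\in\mathbb R^{n_z}$, almost surely*

$$\|z_t\|_2\le b_z,\qquad \mathbb P\big(|\lambda^\top z_{t+1}|\ge\sigma_z\mid\mathcal F_t\big)\ge p_z .$$

In particular, $\sigma_z\le b_z$.

**Definition 1** (projection constant [1]). *For a unit vector $v\in\mathbb R^{n_x}$, let $h(v)=\min_{w\in\mathbb W}v^\top w$ and $H(v)=\{w:v^\top w\ge h(v)\}$. Fix a set $\tilde V$ of unit vectors for which $\bigcap_{v\in\tilde V}H(v)$ is bounded, and put*

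$$\xi=\inf_{\|c\|_2=1}\ \sup_{v\in\tilde V}v^\top c .$$

**Assumption 3** (tight bound). *For each $\epsilon>0$ there is $q_w(\epsilon)>0$ such that $\mathbb P\big(v^\top w_t-h(v)\le\epsilon\big)\ge q_w(\epsilon)$ for all $v\in\tilde V$.*

The hypotheses of [1] imply these. There the half-spaces intersect exactly in $\mathbb W$, and tightness is required for all unit vectors $v$, with a strict inequality inside the probability. The constant $\xi$ is the same, because the supremum over $\tilde V$ equals the maximum over its closure.

Two routine facts are proved in Appendix A.

**Lemma 1.** *a) $0<\xi\le1$. b) For every $r>0$, the unit sphere of $\mathbb R^k$ has an $r$-net with at most $(1+2/r)^k$ points.*

## III. Theoretical Results & Analysis

### A. The Main Theorem

We use the constants of [1]:

$$a_1=\frac{\sigma_zp_z}{4},\qquad a_2=\frac{64b_z^2}{\sigma_z^2p_z^2},\qquad a_3=\frac{p_z^2}{8},\qquad a_4=\frac{4b_z}{a_1\xi}.$$

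In [1], $a_2$ and $a_4$ are defined as the maxima of these expressions and $1$. This makes no difference, since $a_2\ge64$ and $a_4\ge16$.

**Theorem 1.** *Under Assumptions 1–3, for all $T\ge1$ and $\delta>0$,*

$$\mathbb P(\operatorname{diam}(\Theta_T)>\delta)\le\Big(\frac{9b_z}{\sigma_z}\Big)^{n_z}e^{-p_z(T-1)/8}+a_4^{n_xn_z}\Big[1-q_w\Big(\frac{a_1\delta\xi}{4}\Big)\Big]^{\lceil p_z(T-1)/4\rceil}. \tag{3}$$

*Consequently, for all $T>m>0$ and $\delta>0$,*

$$\mathbb P(\operatorname{diam}(\Theta_T)>\delta)\le\underbrace{a_2^{n_z}e^{-a_3m}}_{\text{Term 1}}+\underbrace{a_4^{n_xn_z}\Big[1-q_w\Big(\frac{a_1\delta\xi}{4}\Big)\Big]^{\lceil (T-1)/m\rceil}}_{\text{Term 2}}. \tag{4}$$

Theorem 1 of [1] is (4) with an extra factor $\frac Tm\tilde O(n_z^{5/2})$ in Term 1 and an extra factor $\tilde O((n_xn_z)^{5/2})$ in Term 2, so it follows. So does Theorem 2 of [2], whose exponent $\lceil T/m\rceil-1$ is no larger than ours for block lengths $m\ge1$.

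**Corollary 1.** *Suppose that $q_w(\epsilon)\ge\min\{1,c\epsilon^\alpha\}$ for all $\epsilon>0$, where $c,\alpha>0$. Let $\eta\in(0,1)$ and $T-1\ge\frac8{p_z}\big(n_z\log\frac{9b_z}{\sigma_z}+\log\frac1\eta\big)$. Then, with probability at least $1-2\eta$,*

$$\operatorname{diam}(\Theta_T)\le\frac{4}{a_1\xi}\left(\frac{4\big(n_xn_z\log a_4+\log(1/\eta)\big)}{c\,p_z\,(T-1)}\right)^{1/\alpha}.$$

The short calculation is in Appendix B.

### B. Discussion: What Removing the Blocks Changes

The block argument uses one observation out of every $m$, and it needs $m$ of order $n_z+\log T$ to make its first term small. This factor enters the rate. Our argument uses every exciting observation, so the factor is absent from Corollary 1. For example, take the $\ell_\infty$ ball with $\alpha=1$ and $\xi=n_x^{-1/2}$, and suppress the dependence on $b_z,\sigma_z,p_z,c$. The rate $\tilde O(n_x^{3/2}n_z^2/T)$ of [3, Corollary 3.2] becomes $\tilde O(n_x^{3/2}n_z/T)$, with no logarithm of $T$.

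The proof below uses two nets, as does the earlier proof once its imported lemma is included. Checking excitation on the net of matrices would put the exponent $n_xn_z$ into Term 1. A net of vectors, together with the average over rows, keeps the required exponent $n_z$.

## IV. Proof of Theorem 1

For $T=1$ the first term of (3) exceeds one, so in proving (3) we take $T\ge2$. Write

$$n=T-1,\qquad K=\lceil p_zn/4\rceil,\qquad \epsilon=a_1\delta\xi/4,\qquad q=q_w(\epsilon).$$

The index $t$ runs over $1,\dots,n$. We discard the null event on which some $\|z_t\|_2$ exceeds $b_z$.

**Definition 2.** *Let $\gamma\in\mathbb S^F$.*

- *Time $t$ **excites** $\gamma$ if $\|\gamma z_t\|_2>\frac32a_1$. The number of such times is $N(\gamma)$.*
- *The matrix $\gamma$ **passes** at time $t$ if $\operatorname{dist}\big(w_t-\frac\delta2\gamma z_t,\mathbb W\big)\le2\epsilon$. It **survives** if it passes at every time.*

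The two observations of the Introduction take the following form.

**Lemma 2.** $\ \mathbb P\big(N(\gamma)<K\text{ for some }\gamma\in\mathbb S^F\big)\le(9b_z/\sigma_z)^{n_z}e^{-p_zn/8}$.

**Lemma 3.** *For each fixed $\gamma\in\mathbb S^F$,* $\ \mathbb P\big(\gamma\text{ survives and }N(\gamma)\ge K\big)\le(1-q)^K$.

### A. Proof of Lemma 2

For a unit vector $\lambda$, let $S(\lambda)=\sum_t\mathbf 1\{|\lambda^\top z_t|\ge\sigma_z\}$. By Assumption 2 and successive conditioning, $\mathbb E\,2^{-S(\lambda)}\le(1-p_z/2)^n\le e^{-p_zn/2}$. Markov's inequality gives

$$\mathbb P\big(S(\lambda)<p_zn/2\big)\le(2/e)^{p_zn/2}\le e^{-p_zn/8}.$$

Let $\Lambda$ be a $\frac{\sigma_z}{4b_z}$-net of the unit sphere of $\mathbb R^{n_z}$ with $|\Lambda|\le(1+8b_z/\sigma_z)^{n_z}\le(9b_z/\sigma_z)^{n_z}$. By a union bound, it suffices to show that if $S(\lambda)\ge p_zn/2$ for all $\lambda\in\Lambda$, then $N(\gamma)\ge K$ for all $\gamma\in\mathbb S^F$.

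Write the rows of $\gamma$ as $\rho_j\mu_j^\top$, where $\|\mu_j\|_2=1$ and $\sum_j\rho_j^2=1$. Let $\lambda_j$ be a point of $\Lambda$ nearest to $\mu_j$, and set

$$Y_t=\sum_j\rho_j^2\,\mathbf 1\{|\lambda_j^\top z_t|\ge\sigma_z\}\in[0,1].$$

If $|\lambda_j^\top z_t|\ge\sigma_z$, then $|\mu_j^\top z_t|\ge\frac34\sigma_z$. Hence $\|\gamma z_t\|_2^2\ge(\frac34\sigma_z)^2\,Y_t$. Since $\frac32a_1=\frac34\sigma_z\cdot\frac{p_z}2$, every time that does not excite $\gamma$ has $Y_t\le p_z^2/4\le p_z/4$. Therefore

$$\frac{p_zn}{2}\le\sum_j\rho_j^2\,S(\lambda_j)=\sum_tY_t\le N(\gamma)+\frac{p_zn}{4}.$$

As $N(\gamma)$ is an integer, $N(\gamma)\ge K$. □

### B. Proof of Lemma 3

Consider first a deterministic $y\in\mathbb R^{n_x}$ with $\xi\|y\|_2>3\epsilon$. By the definition of $\xi$, some $v\in\tilde V$ has $v^\top y>3\epsilon$. Since $\mathbb W\subseteq H(v)$,

$$\operatorname{dist}(w_t-y,\mathbb W)\ge h(v)-v^\top(w_t-y)>3\epsilon-\big(v^\top w_t-h(v)\big).$$

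Assumption 3 then yields

$$\mathbb P\big(\operatorname{dist}(w_t-y,\mathbb W)\le2\epsilon\big)\le1-q. \tag{5}$$

Now fix $s\in(1-q,1]$ and define

$$X_t=\mathbf 1\{\gamma\text{ passes at }t\}\cdot s^{-\mathbf 1\{t\text{ excites }\gamma\}}.$$

This is a bounded Borel function of $(z_t,w_t)$, so it is $\mathcal F_{t+1}$-measurable. Because $z_t$ is $\mathcal F_t$-measurable and $w_t$ is independent of $\mathcal F_t$, we may compute $\mathbb E[X_t\mid\mathcal F_t]$ with $z_t$ held fixed.

If $t$ does not excite $\gamma$, then $X_t\le1$. If it does, then $y=\frac\delta2\gamma z_t$ satisfies $\xi\|y\|_2>\frac34a_1\delta\xi=3\epsilon$, and (5) bounds the conditional mean by $(1-q)/s\le1$. Thus $\mathbb E[X_t\mid\mathcal F_t]\le1$ in both cases, and successive conditioning gives

$$\mathbb E\prod_{t=1}^nX_t\le1.$$

If $\gamma$ survives and $N(\gamma)\ge K$, the product equals $s^{-N(\gamma)}\ge s^{-K}$. By Markov's inequality, this event has probability at most $s^K$. Let $s\downarrow1-q$. □

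### C. Combining the Lemmas

*Proof of (3).* Let $\mathcal M$ be an $\frac{a_1\xi}{b_z}$-net of $\mathbb S^F$ with $|\mathcal M|\le(1+a_4/2)^{n_xn_z}\le a_4^{n_xn_z}$.

Suppose that $\operatorname{diam}(\Theta_T)>\delta$. Then some point of $\Theta_T$ is farther than $\delta/2$ from $\theta^*$. The set $\Theta_T$ is convex and contains $\theta^*$, so it contains $\theta^*+\frac\delta2\gamma_0$ for some $\gamma_0\in\mathbb S^F$. By (2), $w_t-\frac\delta2\gamma_0z_t\in\mathbb W$ for all $t$. A point $\gamma\in\mathcal M$ nearest to $\gamma_0$ then survives, because

$$\operatorname{dist}\big(w_t-\tfrac\delta2\gamma z_t,\mathbb W\big)\le\tfrac\delta2\|\gamma-\gamma_0\|_F\,b_z\le\tfrac12a_1\delta\xi=2\epsilon .$$

It follows that

$$\mathbb P(\operatorname{diam}(\Theta_T)>\delta)\le\mathbb P\big(N(\gamma)<K\text{ for some }\gamma\in\mathbb S^F\big)+\sum_{\gamma\in\mathcal M}\mathbb P\big(\gamma\text{ survives and }N(\gamma)\ge K\big).$$

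Lemmas 2 and 3 give (3).

*Proof of (4).* If $m<4/p_z$, then Term 1 is at least $64e^{-1/2}>1$, and there is nothing to prove. If $m\ge4/p_z$, then $\lceil(T-1)/m\rceil\le K$, so the second term of (3) is at most Term 2. Since $T>m$ and $p_z\le1$, the first term of (3) is at most

$$e^{1/8}(9b_z/\sigma_z)^{n_z}e^{-p_zm/8}\le a_2^{n_z}e^{-a_3m}.$$

This completes the proof of Theorem 1. □

## V. Conclusions and Future Directions

The convergence theorem for SME with a general convex disturbance set follows from a count of exciting times and one compensated product. Dispensing with blocks shortens the proof and also strengthens the bound. Two questions are left open here: 1) whether the factor $n_xn_z$ in Corollary 1 can be reduced for general $\mathbb W$; 2) whether the same argument shortens the analysis of growing regressors in [9].

## Appendix

### A. Proof of Lemma 1

a) The function $c\mapsto\sup_{v\in\tilde V}v^\top c$ is 1-Lipschitz, so it attains its infimum $\xi\le1$ at some unit vector $c$. Suppose that $\xi\le0$, and take $w\in\mathbb W$. Then $v^\top(w-\tau c)\ge h(v)$ for all $v\in\tilde V$ and $\tau\ge0$. The bounded set $\bigcap_{v\in\tilde V}H(v)$ would contain a ray, which is impossible.

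b) This is the standard volume argument [13, Section 4.2]. If points of the sphere are pairwise more than $r$ apart, the balls of radius $r/2$ around them are disjoint and lie in a ball of radius $1+r/2$. There are therefore at most $(1+2/r)^k$ such points. A maximal family of them is an $r$-net. □

### B. Proof of Corollary 1

The condition on $T$ makes the first term of (3) at most $\eta$. Let $\delta$ be the claimed bound and $\epsilon=a_1\delta\xi/4$. Then

$$c\epsilon^\alpha\cdot p_z(T-1)/4=n_xn_z\log a_4+\log(1/\eta).$$

Since $1-q_w(\epsilon)\le e^{-c\epsilon^\alpha}$, the second term of (3) is also at most $\eta$. □
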